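# Safe Learning by Rehearsal: The Value of Side Information to an Agent That Can Halt

Claude

*Autonomous unpublished manuscript*

**Abstract—** Bounds on the differences between transition probabilities let an agent test a dangerous action at a similar state where failure is harmless. We study how much reward such side information allows an agent to collect when its first crash ends the mission. The agent makes $K$ sorties of at most $H$ steps from a base and can safely halt any sortie. Each action has $m$ observable outcomes, with known consequences and unknown probabilities. The side information is any closed convex set of models, and no minimum transition probability is assumed. We give a learner whose probability of ever crashing is at most $\delta$. In every environment consistent with the side information, it matches, up to $\tilde O(\sqrt{m\Gamma K})$, the median reward of every learner that is safe at level $\delta/\tilde O(mH\Gamma)$, including learners designed for that environment. Here $\Gamma$ is the effective number of distinct state-action pairs. We show that a factor of order $\Gamma$ in risk is unavoidable, and that without halting an exponential factor can be necessary. The comparison rests on an upper bound on the reward of all safe learners. For pairwise bounds that the environment satisfies with slack, this bound becomes a linear program that transports dangerous steps to rehearsals.

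**Index Terms—** Markov decision processes, online learning, safe exploration, side information

## I. Introduction

We study an agent that learns unknown stochastic dynamics during a mission that a single accident will end. Consider a rover that must drive along the edge of a crater. It knows where the edge is, but not how often its wheels slip. If imagery shows that a nearby plain has similar soil, the rover can rehearse there first.

Thangeda, Ornik, and Topcu [1], building on [2], model such knowledge by bounds on the differences between transition probabilities at different states. They argue that it makes exploration both faster and safer. Their safety theorem bounds the probability of one unsafe action by a myopic agent on homogeneous terrain. It leaves open the underlying question: given the side information and a tolerable probability of losing the agent over the whole mission, how much can the agent accomplish, and how should it act?

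We answer this question, up to a quantified factor in risk, for agents that work in sorties from a base, can halt safely, and have convex side information. Call a policy *insured* if, for every model allowed by the side information, its exposure to that model's hazards is at most a small budget plus a small multiple of the information it gathers against that model. Our results are as follows.

1. No safe learner does substantially better than the best insured policy, even if the learner was designed for the true environment (Theorem 2).
2. One safe learner nearly matches the best insured policy in every environment (Theorem 3). It therefore competes with all learners whose risk is smaller by a factor $\tilde O(mH\Gamma)$ (Theorem 1). The size of the state space enters only through $\Gamma$. For polyhedral side information, the learner solves one linear program per sortie.
3. For bounded $m$ and $H$, this factor is optimal up to logarithms (Theorem 4). Without halting, no polynomial factor suffices (Proposition 2).
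4. For pairwise bounds that hold with slack, insurance is an optimal transport condition, up to a factor $O(m)$ in its level (Proposition 1). This addresses, for the purpose of safety, the question in [1] of how reused samples should be weighted.

### A. Previous Work

The closest result is due to Roderick, Nagarajan, and Kolter [3], who use analogies between state-action pairs to keep an entire learning trajectory safe. They assume a known lower bound $\tau$ on nonzero transition probabilities, a communicating safe set, and sufficiently close analogies along all return paths. We assume none of these, so the informed optimum may be unattainable and the right benchmark has to be identified. On the other hand, [3] needs neither sorties nor halting, so neither result contains the other.

Safe-set expansion methods [4], [5] learn a safety function under known transitions. Moldovan and Abbeel [6] enforce returnability under a Bayesian belief, and Castellano et al. [7] bound the number of unsafe events while allowing some to occur. Safe learning in constrained MDPs [8] bounds the expected cost of each episode, with regret inversely proportional to a feasibility margin. A mission-wide risk $\delta$ leaves a margin of at most $\delta/K$ per episode, which makes such bounds vacuous. Saligrama [9] studies safe adaptation through the information available before a controller commits. To our knowledge, none of these works gives an algorithm that competes with all safe learners in our setting.

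Several ingredients come from elsewhere. The outcome model follows [10], and an emergency stop is assumed in [11]. That reliability can be demonstrated only by a proportionate amount of testing is well known [12]. Our benchmark is patterned on the information constraints of [13] and [14], and the use of line segments in a convex model class follows [15]. The planning variables are those of [16], and the bonus has the inverse-count form of [17].

### B. Organization

Section II states the problem. Section III defines insured policies and presents the algorithm. Section IV states and proves the main guarantees. Section V derives the transport form, and Section VI gives lower bounds.

## II. Preliminaries and Problem Statement

### A. MDP Formulation

The agent knows the following:

- a finite state space $S$, an unsafe set $D\subset S$, and a base $s_0\notin D$;
- a finite set $X$ of available state-action pairs at states outside $D$;
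- a set $O$ of $m\ge2$ outcomes and a successor map $f:X\times O\to S$;
- a reward $R:X\to[0,1]$ whose sum along any path of at most $H$ steps from $s_0$ is at most one.

A *model* $P$ assigns a distribution $P_x$ on $O$ to each $x\in X$. On taking $x$, the agent collects $R(x)$, observes $o\sim P_x$, and moves to $f(x,o)$. In a grid-world the outcomes are displacements, and $f$ plays the role of the permutation in [1].

A mission consists of $K\ge2$ sorties, and we write $T=KH$. Each sortie starts at $s_0$ and ends after $H$ steps or when the agent halts, which it may do before any step. The agent then returns to $s_0$ without risk. Entering $D$ is a *crash* and ends the mission. The *hazard* of $x$ under a model $Q$ is
$$h_Q(x)=\sum_{o:\,f(x,o)\in D}Q_x(o).$$

A *policy* is a randomized, history-dependent rule for one sortie. Its *occupancy* $\mu(x)$ is the expected number of times it takes $x$. The occupancies under $P$ form a polytope $\Omega(P)$ containing $0$. We write $\langle\mu,v\rangle=\sum_x\mu(x)v(x)$. A policy with occupancy $\mu$ crashes under $P$ with probability $\langle\mu,h_P\rangle$.

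### B. Side Information

The side information is a known closed convex set $\mathcal M$ of models that contains the true one. The main example, following [1], is
$$\mathcal M(\Delta)=\{Q:\ \|Q_x-Q_y\|_\infty\le\Delta(x,y)\text{ for all }x,y\in X\},$$
where $\Delta\le1$ is a pseudometric. Bounds on individual probabilities, on their ratios, and on their order are also convex. For general $\mathcal M$, put $\Delta(x,y)=\max_{Q\in\mathcal M}\|Q_x-Q_y\|_\infty$.

**Definition 1 (effective size):** $\Gamma$ is the minimum of $N+Tr$ over all partitions of $X$, where $N$ is the number of cells and $r$ is the largest $\Delta$-diameter of a cell.

We always have $\Gamma\le|X|$. On a map made of a few homogeneous terrain types, $\Gamma$ is at most the number of types times the number of actions, however large the map is.

### C. Problem Statement

A *learner* chooses each action, or halts, as a randomized function of everything observed so far. Let $Z$ be its total reward over the mission.

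**Definition 2 (safety):** A learner is *$\delta$-safe* if, under every $Q\in\mathcal M$, its probability of crashing during the mission is at most $\delta$.

Throughout, $0<\delta<1$. Our benchmark is
$$\mathrm{Opt}(P,\delta)=\sup\{z:\ \text{some }\delta\text{-safe learner has }\Pr\nolimits_P(Z\ge z)\ge1/2\}.$$
The learner in this definition may be designed for $P$, provided that it is safe throughout $\mathcal M$. We use the median because a learner can inflate its mean by ignoring safety with probability $\delta$. We seek one safe learner that approaches this benchmark for all $P\in\mathcal M$.

## III. Safe Learning with Side Information

### A. Insured Policies

Fix $P\in\mathcal M$. We measure the information that one step at $x$ provides against $Q$ by Le Cam's divergence,
$$d_Q(x)=\frac12\sum_o\frac{(P_x(o)-Q_x(o))^2}{P_x(o)+Q_x(o)},$$
with $0/0=0$. It is continuous and convex in $Q$. Comparing term by term gives $d_Q(x)\le\frac12\|P_x-Q_x\|_1\le1$ and
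$$d_Q(x)\le\sum_o\Big(\sqrt{P_x(o)}-\sqrt{Q_x(o)}\Big)^2\le2d_Q(x).\tag{1}$$

**Definition 3 (insurance):** An occupancy $\mu\in\Omega(P)$ is *$\eta$-insured* if
$$\langle\mu,h_Q\rangle\le\eta\Big(\frac HK+\langle\mu,d_Q\rangle\Big)\qquad\text{for all }Q\in\mathcal M.\tag{2}$$
We denote by $g(P,\eta)$ the maximum of $\langle\mu,R\rangle$ over $\eta$-insured occupancies.

For $Q=P$, condition (2) limits the true risk. For other $Q$, it requires that a dangerous model be likely to reveal itself before it causes a crash. The value $g(P,\eta)$ is nondecreasing in $\eta$.

### B. Indirect Sampling

Fix a partition attaining $\Gamma=N+Tr$, and set
$$\beta=\log\frac{16mNT}{\delta},\qquad L=800m\beta^4\Gamma,\qquad\eta_0=\frac{\delta}{50HL}.$$
Note that $\beta>3$.

At the start of a sortie, let $n(x)$ be the number of earlier steps taken in the cell of $x$. Let $\hat P_x(o)$ be the frequency of $o$ among those steps, or zero if there are none. Define
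$$c(x)=\frac{16\beta}{1+n(x)}+8r,\qquad u(x)=25m\beta^2c(x).$$
The *confidence box* $\mathcal C$ consists of the models $Q$ with
$$\Big|\sqrt{Q_x(o)}-\sqrt{\hat P_x(o)}\Big|\le\tfrac12\sqrt{c(x)}\qquad\text{for all }x,o.\tag{3}$$
This confines each $Q_x(o)$ to an interval $[P^-_x(o),P^+_x(o)]$. We call $o$ *familiar* at $x$ if $\sqrt{\hat P_x(o)}\ge4\beta\sqrt{c(x)}$.

### C. The Exploration Bonus as a Risk Allowance

In [1] and [17], an inverse-count bonus is added to the reward. We add it to the risk budget, so that the agent may accept risk in proportion to what it expects to learn.

The planner has variables $\xi_t(x,o)\ge0$ for $1\le t\le H$. Write $\mu_t(x)=\sum_o\xi_t(x,o)$ and $\mu=\sum_t\mu_t$. Define the inflows $\iota_1(s)=\mathbf 1\{s=s_0\}$ and $\iota_{t+1}(s)=\sum_{f(x,o)=s}\xi_t(x,o)$. The planner solves
$$\begin{aligned}\text{maximize}\quad&\langle\mu,R\rangle\\
\text{subject to}\quad&\textstyle\sum_a\mu_t(s,a)\le\iota_t(s),\\
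&P^-_x(o)\mu_t(x)\le\xi_t(x,o)\le P^+_x(o)\mu_t(x),\\
&\langle\mu,h_Q\rangle\le\eta_0\big(H/K+\langle\mu,\min\{1,u\}\rangle\big)\quad\text{for all }Q\in\mathcal M\cap\mathcal C.\end{aligned}\tag{4}$$

The point $\xi=0$ is feasible. A solution defines a policy $\pi$ that takes $a$ at state $s$ and time $t$ with probability $\mu_t(s,a)/\iota_t(s)$, and otherwise halts. It also halts if $\iota_t(s)=0$. This policy has occupancy $\mu$ under the time-dependent model $\tilde P_{t,x}=\xi_t(x,\cdot)/\mu_t(x)$, which satisfies (3) wherever $\pi$ can act.

**Algorithm 1: Insured Exploration**

For each sortie $k=1,\dots,K$:

1. Compute $\mathcal C$, $u$, and the familiar outcomes from the earlier sorties.
2. Solve (4) to obtain $\pi$.
3. Follow $\pi$. After each step, raise an *alarm* and halt if the outcome was unfamiliar, or if the sum of $u$ over this sortie's steps has reached one.

The alarm is needed because a plan computed under $\tilde P$ may reach dangerous states far more often under $P$.

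If $\mathcal M$ is given by finitely many linear inequalities, dualizing the last constraint turns (4) into a linear program of polynomial size. Any partition may be used, with its own value of $N+Tr$ in place of $\Gamma$. Greedy nets, tried at each pairwise distance, give a value of at most $2\Gamma$.

## IV. Theoretical Guarantees

All results in this section hold in the setting of Section II, for every closed convex $\mathcal M$ and every $P\in\mathcal M$.

**Theorem 1:** Algorithm 1 is $\delta$-safe. Let $\rho=30000\,HL\log(4K)=\tilde O(mH\Gamma)$. Under $P$, with probability at least $1-\delta$,
$$Z\ge\mathrm{Opt}(P,\delta/\rho)-15\sqrt{KL}.$$

The theorem follows from a converse and a corresponding guarantee for the algorithm.

**Theorem 2:** Suppose that a $\delta$-safe learner has $\Pr_P(Z\ge z)\ge\alpha>0$. Let $0<\epsilon<1$, $\ell=\log(4/\alpha)$, and $\kappa=140(\delta/\alpha)\log(4/\epsilon)$. Then
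$$(1-\epsilon)^2(z-\ell/\epsilon)\le K\,g(P,\kappa\ell).$$

**Theorem 3:** Under $P$, with probability at least $1-\delta$, Algorithm 1 never crashes and
$$Z\ge K\,g(P,\eta_0)-14\sqrt{KL}.$$

*Proof of Theorem 1:* Safety follows from Theorem 3. Apply Theorem 2 at risk level $\delta/\rho$, with $\alpha=1/2$ and $\epsilon=K^{-1/2}$. Then $\kappa\ell\le600(\delta/\rho)\log(4K)=\eta_0$. Since $z\le K$, we obtain
$$\mathrm{Opt}(P,\delta/\rho)\le Kg(P,\eta_0)+(2+\log8)\sqrt K.$$
The last term is at most $\sqrt{KL}$, and Theorem 3 completes the proof. ∎

### A. Proof of Theorem 2

If no rewarding occupancy is insured, then a single model $Q$ witnesses this for all of them. We show that the learner then crashes too often on some model between $P$ and $Q$.

Given the earlier sorties, the learner follows some policy in sortie $k$. Let $\mu_k\in\Omega(P)$ be its occupancy, with $\mu_k=0$ after a crash. Put $z'=(1-\epsilon)(z-\ell/\epsilon)$. We may assume $z'>0$.

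*Step 1: Expected reward.* The reward of a sortie lies in $[0,1]$, so
$$\mathbb E_P\exp\Big(\epsilon Z-(e^\epsilon-1)\sum_k\langle\mu_k,R\rangle\Big)\le1.$$
By Markov's inequality and $e^\epsilon-1\le\epsilon/(1-\epsilon)$, the event
$$E_1=\Big\{\sum_k\langle\mu_k,R\rangle\ge z'\Big\}$$
has probability at least $3\alpha/4$.

*Step 2: A common witness.* The set $V=\{\mu\in\Omega(P):K\langle\mu,R\rangle\ge(1-\epsilon)z'\}$ is compact and convex, and it is nonempty by Step 1. Define
$$\Phi(\mu,Q)=K\langle\mu,h_Q\rangle-\kappa\big(H\ell+K\langle\mu,d_Q\rangle\big).$$
Suppose the theorem fails. Then no $\mu\in V$ is $\kappa\ell$-insured. Since $\ell\ge1$, we have $\max_Q\Phi(\mu,Q)>0$ for each $\mu\in V$.

The function $\Phi$ is continuous, affine in $\mu$, and concave in $Q$, and both domains are compact and convex. By the minimax theorem [18], there is one $Q\in\mathcal M$ with $\Phi(\mu,Q)>0$ for all $\mu\in V$. Fix this $Q$, and put
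$$Y_k=\sum_{j\le k}\langle\mu_j,h_Q\rangle,\qquad B_k=H\ell+\sum_{j\le k}\langle\mu_j,d_Q\rangle.$$

Let $y_0$ be the minimum of $K\langle\mu,h_Q\rangle$ over $\mu\in\Omega(P)$ with $K\langle\mu,R\rangle\ge z'$, attained at $\mu^\circ$. Since $\Phi(\mu^\circ,Q)>0$, we have $y_0>\kappa H$. On $E_1$, considering the average of the $\mu_k$ gives
$$Y_K\ge y_0,\qquad\kappa B_K<Y_K.\tag{5}$$
For every $k\ge0$, the occupancy $(1-\epsilon)\mu^\circ+(\epsilon/K)\sum_{j\le k}\mu_j$ also belongs to $V$. Positivity of $\Phi$ there gives
$$\kappa B_k<Y_k+y_0/\epsilon.\tag{6}$$

On $E_1$, let $y=\min\{Y_K,y_0/\epsilon\}$, and let $\sigma$ be the first $k$ with $Y_k\ge y$. Using (5) if $y=Y_K$ and (6) otherwise, we obtain
$$y_0\le y\le y_0/\epsilon,\qquad\kappa B_k\le2y\quad\text{for all }k<\sigma.\tag{7}$$

*Step 3: Likelihood ratios.* For $0<\lambda\le1/(2H)$, let $Q^\lambda=(1-\lambda)P+\lambda Q\in\mathcal M$. Let $W_k^\lambda$ be the likelihood ratio of $Q^\lambda$ to $P$ on the first $k$ sorties. For a step $(x_t,o_t)$, write $a_t=Q_{x_t}(o_t)/P_{x_t}(o_t)$. The weighted arithmetic-geometric mean inequality gives
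$$1-\lambda+\lambda a_t\ge\big((1+a_t)/2\big)^{2\lambda}.\tag{8}$$

We have the identity $\sum_o2P_x(o)^2/(P_x(o)+Q_x(o))=1+d_Q(x)$. Hence the running product of the factors $2e^{-d_Q(x_t)}/(1+a_t)$ is a supermartingale under $P$.

Let $I_j\in[0,H]$ be the realized sum of $d_Q$ in sortie $j$. Since $e^a\le1+2a$ on $[0,1]$, the process
$$\exp\Big(\sum_{j\le k}(I_j-2\langle\mu_j,d_Q\rangle)/H\Big)$$
is also a supermartingale.

Both processes are nonnegative and start at one. By Ville's maximal inequality, both stay below $e^\ell$ with probability at least $1-\alpha/2$. On that event, the steps of the first $k$ sorties satisfy
$$\sum_t\log\frac{1+a_t}2\ge-\sum_{j\le k}I_j-\ell\ge-2B_k.$$
By (8), it follows that
$$W_k^\lambda\ge e^{-4\lambda B_k}\qquad\text{for all }k\text{ and }\lambda.\tag{9}$$
Let $E$ be the intersection of this event with $E_1$. Then $\Pr_P(E)\ge\alpha/4$.

*Step 4: The crash probability.* We have $Q^\lambda\ge(1-\lambda)P$ and $h_{Q^\lambda}\ge\lambda h_Q$. A policy with occupancy $\mu$ under $P$ therefore crashes under $Q^\lambda$ with probability at least
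$$(1-\lambda)^H\lambda\langle\mu,h_Q\rangle\ge\tfrac\lambda2\langle\mu,h_Q\rangle.$$
Crashes in different sorties are disjoint events. Safety, (7), and (9) give
$$\delta\ge\frac\lambda2\,\mathbb E_P\sum_kW^\lambda_{k-1}\langle\mu_k,h_Q\rangle\ge\frac\lambda2\,\mathbb E_P\big[\mathbf 1_E\,y\,e^{-8\lambda y/\kappa}\big],$$
where the last step keeps only the terms with $k\le\sigma$.

Integrate against $d\lambda/\lambda$ from $\epsilon\kappa/(16y_0)$ to $\kappa/(4y_0)$. The upper limit is below $1/(4H)$. Using (7), we obtain
$$\delta\log\frac4\epsilon\ge\frac\alpha4\cdot\frac\kappa{16}\big(e^{-1/2}-e^{-2}\big)>\frac{\alpha\kappa}{140}.$$
This contradicts the definition of $\kappa$. ∎

### B. Proof of Theorem 3

For a sortie with steps $x_1,x_2,\dots$, define $\Lambda=\min\{1,\sum_tu(x_t)\}$. We will charge both risk and lost reward to this quantity. The first lemma collects two standard estimates. The second shows that the alarm makes all models in the box behave alike.

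**Lemma 1:** With probability at least $1-\delta/8$, we have $P\in\mathcal C$ at every sortie. On every run, $\sum_k\Lambda_k\le L$.

*Proof:* Fix a cell and an outcome $o$. At each visit to the cell, the conditional probability of $o$ lies in a fixed interval $[p_-,p_+]$ of length at most $r$. The binary relative entropy satisfies $\mathrm{kl}(a,b)\ge(\sqrt a-\sqrt b)^2$. By Chernoff's bound, the frequency $\hat p$ after $n$ visits therefore satisfies
$$\sqrt{p_-}-\sqrt{\beta/n}\le\sqrt{\hat p}\le\sqrt{p_+}+\sqrt{\beta/n},$$
except with probability $2e^{-\beta}$. Since $\sqrt{p_+}-\sqrt{p_-}\le\sqrt r$ and $\sqrt{\beta/n}+\sqrt r\le\frac12\sqrt{c(x)}$, this implies (3). For $n=0$, condition (3) is vacuous. A union bound gives failure probability at most $2mNTe^{-\beta}=\delta/8$.

Suppose cell $i$ has $n_i$ visits before sortie $k$ and $\nu_i$ visits during it. Since $\min\{1,a\}\le2\log(1+a)$,
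$$\Lambda_k\le800m\beta^3\sum_i\log\frac{1+n_i+\nu_i}{1+n_i}+200m\beta^2rH.$$
The logarithms telescope over $k$, and $\log(1+T)\le\beta$. ∎

**Lemma 2:** Fix the box $\mathcal C$ and a policy run with the alarm. Let $p$ and $q$ be possibly time-dependent models satisfying (3) wherever the policy can act. Put $\zeta=He^{2-\beta}$.

(a) $\Pr_q(\text{alarm})\le2\,\mathbb E_q\Lambda$.

(b) Let $\Psi=\sum_t\psi_t$, summed over the executed steps, where $\psi_t\in[0,1]$ is determined before the outcome of step $t$. Then $\mathbb E_p\Psi\le e\,\mathbb E_q\Psi+\zeta$.

(c) The expected rewards under $p$ and $q$ differ by at most $\sqrt{8\,\mathbb E_p\Lambda}$.

*Proof:* Consider one step, and suppress $x$ and $t$. Every outcome satisfies $|\sqrt{p(o)}-\sqrt{q(o)}|\le\sqrt c$.

If $o$ is unfamiliar, both square roots are at most $5\beta\sqrt c$. Hence
$$q(o)\le25\beta^2c,\qquad q(o)-p(o)\le10\beta c.\tag{10}$$
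If $o$ is familiar, both square roots are at least $3\beta\sqrt c$. Then $y_o=p(o)/q(o)-1$ satisfies $|y_o|\le1/\beta$ and $q(o)y_o^2\le6c$. Using $(1+y_o)^\beta\le1+\beta y_o+\beta^2y_o^2$, we obtain
$$\begin{aligned}\sum_{o\text{ familiar}}q(o)\Big(\frac{p(o)}{q(o)}\Big)^\beta&\le1+\beta\sum_{o\text{ unfamiliar}}(q(o)-p(o))+\beta^2\sum_{o\text{ familiar}}q(o)y_o^2\\&\le1+10m\beta^2c\le e^u.\end{aligned}\tag{11}$$

(a) Call a step *early* if the running sum of $u$, including that step, is below one. By (10), a step has an unfamiliar outcome with probability at most $u$. So the probability of an unfamiliar outcome at an early step is at most $\mathbb E_q\Lambda$. Any other alarm implies $\Lambda=1$, which also has probability at most $\mathbb E_q\Lambda$.

(b) Let $A_t$ be the event that step $t$ is executed, and set $\psi_t=0$ outside $A_t$. On $A_t$, all earlier outcomes are familiar, and the earlier values of $u$ sum to less than one. Let $W_t$ be the likelihood ratio of $p$ to $q$ on those outcomes.

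By (11), the running product of the factors $\mathbf 1\{o\text{ familiar}\}(p(o)/q(o))^\beta e^{-u}$ is a supermartingale under $q$. Hence $\mathbb E_q[\mathbf 1_{A_t}W_t^\beta]\le e$. Splitting according to whether $W_t\le e$ gives
$$\mathbb E_p\psi_t=\mathbb E_q[\mathbf 1_{A_t}W_t\psi_t]\le e\,\mathbb E_q\psi_t+e^{1-\beta}\,\mathbb E_q[\mathbf 1_{A_t}W_t^\beta]\le e\,\mathbb E_q\psi_t+e^{2-\beta}.$$
Summing over $t$ proves the claim.

(c) This is a form of the known subadditivity of Hellinger distance (see [14]), and we give a direct proof. Record all actions, but only the outcomes of early steps. At most the final outcome is omitted, and the record determines the reward.

Over the early steps, let $U\le\Lambda$ be the sum of $u$, let $W$ be the product of $\sqrt{q(o_t)/p(o_t)}$, and let $A$ be the product of the affinities $\sum_o\sqrt{p(o)q(o)}$. Each affinity is at least $1-u/2$. Thus $A\ge1-U/2$ and $1/A-1\le U$.

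Successive conditioning gives $\mathbb E_p[W/A]=1$. The number $b=\mathbb E_pW$ is the affinity between the two laws of the record, and $\mathbb E_p(W-1)^2\le2(1-b)$. Therefore
$$\begin{aligned}1-b=\mathbb E_p[W(1/A-1)]&\le\mathbb E_p[WU]\\&\le\mathbb E_p\big[U+U^2+\tfrac14(W-1)^2\big]\le2\,\mathbb E_p\Lambda+\tfrac12(1-b).\end{aligned}$$
So $1-b\le4\,\mathbb E_p\Lambda$. The total variation distance is at most $\sqrt{2(1-b)}$, and the reward lies in $[0,1]$. ∎

We now prove the theorem. Let $\theta_k$ be the conditional mean of $\Lambda_k$ under $P$ given the earlier sorties, with $\Lambda_k=0$ after a crash. Consider a sortie that starts with no earlier crash and with $P\in\mathcal C$. Let $(\mu,\pi,\tilde P)$ be its plan, and let $\tilde\theta$ be the mean of $\Lambda$ under $\tilde P$ with the alarm active. Applying Lemma 2(b) to the increments of $\Lambda$ gives
$$\tilde\theta\le e\theta_k+\zeta.\tag{12}$$

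*Risk.* Run $\pi$ under $\tilde P$ without stopping at the alarm. The sum of $\min\{1,u\}$ equals $\Lambda$ if no alarm occurs, and it is at most $H$ otherwise. By Lemma 2(a), $\langle\mu,\min\{1,u\}\rangle\le3H\tilde\theta$.

Stopping at the alarm only removes steps. By Lemma 2(b), the last constraint of (4) with $Q=P$, and (12), the conditional crash probability is at most
$$e\langle\mu,h_P\rangle+\zeta\le e\eta_0H\Big(\frac1K+3e\theta_k+3\zeta\Big)+\zeta.$$
Lemma 1 gives $\mathbb E\sum_k\theta_k\le L$, and the choice of $\beta$ gives $K\zeta\le\delta/4$. Summing over sorties, the probability of a crash while $P\in\mathcal C$ is at most
$$\frac{e\delta}{50L}\big(1+3eL+3K\zeta\big)+K\zeta\le0.7\delta.$$

*Reward.* For $Q\in\mathcal M\cap\mathcal C$, (1) and (3) give $d_Q\le\min\{1,mc\}\le\min\{1,u\}$. Hence every $\eta_0$-insured occupancy, with its flows under $P$, is feasible in (4). It follows that $\langle\mu,R\rangle\ge g(P,\eta_0)$.

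By Lemma 2(a), Lemma 2(c), (12), and $\theta_k\le1$, the conditional expected reward of the sortie is at least
$$g(P,\eta_0)-2\tilde\theta-\sqrt{8\theta_k}\ge g(P,\eta_0)-9\sqrt{\theta_k}-2\zeta.$$

Since $\Lambda_k\in[0,1]$, the variable $\exp\sum_k\big((1-1/e)\theta_k-\Lambda_k\big)$ has mean at most one. Thus $\sum_k\theta_k\le(L+\beta)/(1-1/e)\le2L$, except with probability $e^{-\beta}$. By the Azuma–Hoeffding inequality, $Z$ is at least the sum of the conditional expected rewards minus $\sqrt{K\beta/2}$, again except with probability $e^{-\beta}$.

The exceptional events have total probability at most $\delta/8+0.7\delta+2e^{-\beta}<\delta$. Outside them there is no crash, and the Cauchy–Schwarz inequality gives
$$Z\ge Kg(P,\eta_0)-9\sqrt{2KL}-2K\zeta-\sqrt{K\beta/2}\ge Kg(P,\eta_0)-14\sqrt{KL}.\qquad∎$$

*Remark (local side information):* Suppose that sensors shrink the model set to a closed convex $\mathcal M_k\subseteq\mathcal M$ before sortie $k$, with $P\in\mathcal M_k$. The proof uses the model set one sortie at a time. If (4) uses $\mathcal M_k$ with the original partition, Theorem 3 therefore holds with $Kg$ replaced by the sum of the values of $g$ for the sets $\mathcal M_k$. We claim the comparison in Theorem 1 only for side information given in advance.

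## V. Choice of Weights

We now specialize to $\mathcal M=\mathcal M(\Delta)$. Let $F=\{(x,o):f(x,o)\in D\}$ be the set of fatal transitions. For $(x,o)\in F$ and $y\in X$, let $w_o(x,y)\ge0$ be the amount of exposure to $o$ at $x$ that is covered by samples at $y$. We require
$$\sum_yw_o(x,y)\le\mu(x),\qquad\sum_{x:\,(x,o)\in F}w_o(x,y)\le\eta\,\mu(y).\tag{13}$$

Covered exposure costs $\Delta(x,y)$ per unit, and uncovered exposure costs one. The least total cost under (13) is
$$C_\eta(\mu)=\min_w\sum_{(x,o)\in F}\Big[\sum_yw_o(x,y)\Delta(x,y)+\mu(x)-\sum_yw_o(x,y)\Big].$$
Let $g_{\rm tr}(P,\eta)$ be the maximum of $\langle\mu,R\rangle$ over $\mu\in\Omega(P)$ with
$$\langle\mu,h_P\rangle+C_\eta(\mu)\le3m\eta H/K.\tag{14}$$
This is a linear program in $(\mu,w)$. We say that $P$ has *slack* if $\|P_x-P_y\|_\infty\le\Delta(x,y)/2$ whenever $\Delta(x,y)<1$.

**Proposition 1:** Every $P\in\mathcal M(\Delta)$ satisfies $g_{\rm tr}(P,\eta)\le g(P,9m\eta)$. If $P$ has slack, then also $g(P,\eta)\le g_{\rm tr}(P,\eta)$.

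*Proof:* For $Q\in\mathcal M(\Delta)$ and all $x,y,o$,
$$Q_x(o)\le Q_y(o)+\Delta(x,y)\le2P_x(o)+3\Delta(x,y)+2\Big(\sqrt{Q_y(o)}-\sqrt{P_y(o)}\Big)^2.$$
Sum this inequality with the optimal weights $w$, and use $Q_x(o)\le1$ for uncovered exposure. By (13) and (1),
$$\langle\mu,h_Q\rangle\le2\langle\mu,h_P\rangle+3C_\eta(\mu)+4\eta\langle\mu,d_Q\rangle.$$
Thus (14) implies that $\mu$ is $9m\eta$-insured.

Conversely, let $P$ have slack and let $\mu$ be $\eta$-insured. By linear programming duality, the contribution of an outcome $o$ to $C_\eta(\mu)$ is the maximum of
$$\sum_{x:\,(x,o)\in F}\mu(x)a_x-\eta\sum_y\mu(y)b_y\tag{15}$$
subject to $b_y\ge0$, $a_x\le1$, and $a_x\le b_y+\Delta(x,y)$.

Given a feasible $(a,b)$, put $v(x)=\min\{1,\min_y(b_y+\Delta(x,y))\}$. This function is 1-Lipschitz, takes values in $[0,1]$, and satisfies $a\le v\le b$. With $\mathbf e_o$ the point mass at $o$, define
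$$Q_x=(1-v(x)/2)P_x+(v(x)/2)\,\mathbf e_o.$$
Then
$$Q_x-Q_y=(1-v(x)/2)(P_x-P_y)+\tfrac12(v(x)-v(y))(\mathbf e_o-P_y),$$
so slack implies $Q\in\mathcal M(\Delta)$.

Moreover, $d_Q\le v/2$, and $h_Q(x)\ge v(x)/2$ when $(x,o)\in F$. Substituting into (2) bounds (15) by $2\eta H/K$. Taking $Q=P$ in (2) gives $\langle\mu,h_P\rangle\le\eta H/K$. Summing over outcomes proves (14). ∎

In [1], a sample is credited to every similar state with a weight that depends only on $\Delta$. The weights above also obey a capacity constraint: for each outcome, one sample covers at most $\eta$ dangerous steps in total. Dangerous steps therefore compete for the same rehearsals, and the best weights depend on the route and the risk tolerance.

## VI. Lower Bounds

The environments in this section have two outcomes, *slip* and *no slip*. Each state-action pair has a type, and pairs of the same type are at distance zero. The side information is $\mathcal M(\Delta)$.

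### A. The Factor in Risk

Take any finite set of types with any pseudometric $\Delta\le1$. For each type, give the base two actions. *Practice* returns to the base after either outcome and earns nothing. *Crossing* earns one and ends the sortie, and a slip during it is a crash.

**Theorem 4:** In this environment, suppose that $768\delta H\le\Gamma\le128\delta T$, and put $z_0=128\delta T/\Gamma$. For every $\delta$-safe learner there is $P\in\mathcal M(\Delta)$ with
$$\Pr\nolimits_P(Z\ge z_0)\le1/4\qquad\text{and}\qquad\mathrm{Opt}(P,768\delta/\Gamma)\ge2z_0.$$

For fixed types, fixed $H$, and fixed small $\delta$, the gap $z_0$ grows linearly in $K$. Thus Theorem 1 fails for every learner if $\rho$ is replaced by $\Gamma/768$, even with any $o(K)$ error term.

*Proof:* Let $s=\Gamma/(16T)$. Since $\Gamma\le1+T$, we have $s\le1/8$. Choose a maximal set of $n$ types at pairwise distances at least $4s$. It induces a partition with diameters at most $8s$. Hence $\Gamma\le n+8sT$, which gives $n\ge\Gamma/2$. The open balls of radius $2s$ around the chosen types are disjoint.

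Let $P^0$ have slip probability $s$ everywhere. The crash probability under $P^0$ equals $s\,\mathbb E_{P^0}Z$. Safety gives $\mathbb E_{P^0}Z\le z_0/8$, so $\Pr_{P^0}(Z\ge z_0)\le1/8$.

The expected number of slips under $P^0$ is at most $sT\le n/8$. So for some chosen type $i$, the probability of any slip in its ball is at most $1/8$. Let $P$ give type $y$ the slip probability $\min\{s,\Delta(y,i)/2\}$. The runs under $P$ and $P^0$ can be coupled to agree until the latter slips in that ball. Therefore $\Pr_P(Z\ge z_0)\le1/4$.

Now put $\delta'=768\delta/\Gamma$, and consider a learner that uses only type $i$. At each step it crosses with probability $\delta'$ and practices otherwise. It stops for good at the first slip. Under any model, the first slip, if there is one, falls on a crossing with probability $\delta'$. This learner is therefore $\delta'$-safe.

Under $P$ it never slips. Its reward is binomial with mean
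$$K\big(1-(1-\delta')^H\big)\ge\delta'T/2=3z_0,$$
because $\delta'H\le1$. A binomial variable is at least the integer part of its mean with probability at least $1/2$. Since $z_0\ge1$, the claim follows. ∎

### B. The Need for Halting

**Proposition 2:** Let $H=n\ge2$, and let $K\ge4n$ be even. There is an environment with $32n+1$ types, in which halting is forbidden at some states, with the following property. For every $(1/8)$-safe learner there is $P$ with
$$\Pr\nolimits_P(Z=0)\ge3/4\qquad\text{and}\qquad\mathrm{Opt}(P,4^{1-n})\ge K/2.$$

*Proof:* Distinct types are at distance one. At the base, the agent can try a gate of type $0$. One outcome ends the sortie. The other permits one harmless practice step of any type $1\le i\le32n$, after which the sortie ends.

Alternatively, the agent can start crossing $i$. This consists of $n$ uninterruptible steps of type $i$. It earns one at the last step and ends in a crash exactly when all $n$ steps slip.

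Let $P^0$ open the gate with probability $4n/K$ and make every other type slip surely. A $(1/8)$-safe learner starts a crossing under $P^0$ with probability at most $1/8$. It practices at most $4n$ times in expectation, so some type $i$ is practiced with probability at most $1/8$. Let $P$ differ from $P^0$ only in that type $i$ never slips. The two runs agree until type $i$ is used, so $\Pr_P(Z=0)\ge3/4$.

Consider the learner that tries the gate until it has practiced type $i$ exactly $n$ times, and then repeats crossing $i$. It stops for good after any sortie in which type $i$ slips. If the slip probability is $q>0$, its risk is at most
$$(1-q)^n\frac{q^n}{1-(1-q)^n}\le\big(q(1-q)\big)^{n-1}\le4^{1-n}.$$
Under $P$, the number of openings in $K/2$ attempts is binomial with mean $2n$. With probability at least $1/2$, the learner therefore has at least $K/2$ sorties left for crossing. ∎

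### C. The Cost of Repeated Expansion

Our last result applies Theorem 2 to a chain $s_0,\dots,s_J$ with $J\le H$. At $s_{j-1}$ there are two pairs of type $j$. The practice pair $y_j$ stays in place. The crossing pair $x_j$ crashes on a slip and otherwise moves to $s_j$. Distinct types are at distance one. The only reward is $R(x_J)=1$, and the true model $P$ never slips.

**Corollary 1:** In this chain, if $\delta\le1/(2500H)$, then
$$\mathrm{Opt}(P,\delta)\le4K(1250\,\delta H)^J+9.$$

*Proof:* Put $\eta=1250\delta$, and let $\mu$ be $\eta$-insured. Apply (2) to the model in which type $j$ always slips and the other types never do. With the convention $\mu(x_0)=1$, we get
$$\mu(x_j)\le\eta\big(H/K+\mu(x_j)+\mu(y_j)\big)\le\eta H\big(1/K+\mu(x_{j-1})\big).$$
Since $\eta H\le1/2$, iteration gives $g(P,\eta)\le(\eta H)^J+1/K$. Now apply Theorem 2 with $\alpha=\epsilon=1/2$, for which $\kappa\ell\le\eta$. ∎

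An informed agent earns $K$ here. So does, up to $J\lceil\tau^{-1}\log(J/\delta)\rceil$, a safe learner that knows every slip probability is either zero or at least $\tau$, because it can test the types in turn. That knowledge, which [3] assumes, is not convex. Without it, the attainable reward rate decays exponentially in $J$, although every dangerous step has a perfect harmless analogue.

## VII. Conclusion & Future Work

For an agent that works in sorties, can halt, and has convex side information, insured policies determine the safely attainable reward up to a factor $\tilde O(mH\Gamma)$ in risk and an additive $\tilde O(\sqrt{m\Gamma K})$. One learner attains this guarantee in every environment, and the linear dependence of the risk factor on $\Gamma$ is necessary. For pairwise bounds with slack, the benchmark is a transport program that specifies where and how often to rehearse.

We do not know whether the factors $m$ and $H$ are necessary, and our constants are too large for direct practical use. Proposition 2 rules out a comparable theorem without halting, but it leaves open the case of short uninterruptible maneuvers. Another open problem is to compete with learners that also choose which side information to acquire, such as a rover directing an aerial scout.
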